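# Sharp Constants and Minimax Rates for Fixed-Confidence Change Point Identification under Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many noisy evaluations are needed to locate $N$ change points of a piecewise constant function on $K$ actions with confidence $1-\delta$. When the number of changes is known, the best explicit bounds as $\delta\to0$ differ by a factor of two. At fixed $\delta$, the best bounds differ by logarithmic factors.

We close the first gap for every environment. The optimal coefficient of $\log(1/\delta)$ is the value of a convex program with $2N$ constraints. For non-adjacent jumps $\Delta_j$ it lies between $6\sum_j\Delta_j^{-2}$ and $8\sum_j\Delta_j^{-2}$, and both constants are sharp.

We close the second gap in the minimax sense. For $N\ge2$ and fine grids, the sample complexity is of order $H\log(K/\delta)+D\log(N\log H)$, where $H$ and $D$ are the localization and detection complexities. A single policy attains both the optimal constant and the minimax rate.

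## 1. Introduction

Experimenters often need to know where a system switches regime, such as the load at which a server saturates (Lan et al., 2009) or the position of a drop in the seafloor (Hayashi et al., 2019). Measurements are noisy and costly. They should therefore be chosen sequentially and stopped once the answer is reliable.

Lazzaro & Pike-Burke (2025a) formalized this as the fixed-confidence piecewise constant bandit problem. Write $S=\sum_{i\le N}\Delta_{(i)}^{-2}$, summing over the $N$ largest jumps. Their main theorem states that the policy MCPI satisfies
$$\limsup_{\delta\to0}\ \mathbb E[\tau]/\log(1/\delta)\le 8S .$$
This is optimal when the number $m$ of change points is unknown. When the learner knows that $m=N\geq 2$, their explicit lower bound is only $4S$. Their bound at fixed $\delta$ also has an additive term of size at least $K^4$.

Graf & Thuot (2026) removed the polynomial dependence on $K$. For jumps of size at most one, and at the precision of a grid of $K$ points, their Theorem 1 gives
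$$\mathbb E[\tau]\lesssim H\log\frac{K\log (eH)}{\delta}+D\log D\,\Big(\log\frac{K}{s_{\min}}+\log\log D\Big).\tag{1}$$
Here $H=S$, the detection complexity $D$ is defined in Section 3, and $s_{\min}$ is the smallest spacing between change points. The constant in front of $\log(1/\delta)$ is unspecified, and their lower bounds match up to logarithmic factors.

We improve both results.

* **The optimal constant.** For known $m=N$, we determine the optimal asymptotic coefficient $c^*(v)$ and attain it with an explicit remainder (Theorems 5.1 and 5.6). For non-adjacent change points, $6S\le c^*(v)\le 8S$, and $c^*(v)<8S$ whenever $N\ge3$ (Theorem 5.2).
* **A smaller detection term.** For all $m\ge N$, we reduce the second term of (1) to at most $D\log(2m\log(eD))$ (Corollary 5.8). This saves a factor of order at least $\log D$. For a bounded number of unit jumps, $D\log^2D$ becomes $D$.
* **A matching lower bound.** Both remaining factors, $\log N$ and the iterated logarithm, are necessary (Theorem 5.3).

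## 2. Related Work

**Fixed Confidence Pure Exploration.** Track-and-Stop methods (Garivier & Kaufmann, 2016; Degenne & Koolen, 2019) asymptotically attain a constant defined by a max-min problem over all alternative environments. Lazzaro & Pike-Burke (2025a) observe that solving this problem numerically would remove their factor of two, at a potentially high computational cost. We reduce the problem to $2N$ explicit constraints, find the sharp range of its value, and attain it with a finite-confidence guarantee. Separating exploration from verification is an idea of Karnin (2016).

**Change Points Across the Action Space.** The closest works are the two discussed in the introduction. We take the definition of $D$ from Graf & Thuot (2026). We also take their architecture, in which detection, jump estimation, localization and verification are repeated with doubling budgets. Our detection step and our verification step for known $N$ are new. For localization we use the backtracking search of Feige et al. (1994). Lazzaro & Pike-Burke (2025b) used backtracking for a single change point under a fixed budget.

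**Multiscale Testing and Adaptive Sensing.** Our detection step combines scale-dependent thresholds (Dümbgen & Spokoiny, 2001) with repeated elimination of weak candidates (Even-Dar et al., 2006; Haupt et al., 2011). The factor $\log N$ is the analogue of the logarithm of the sparsity in adaptive support recovery (Castro, 2014; Malloy & Nowak, 2014). Farrell (1964) showed that adapting to a vanishing gap costs an iterated logarithm. Ours has a different origin, since it appears on a known finite family of environments that all have the same $D$.

## 3. Problem Setting

An environment $v$ is a vector of means $\mu\in\mathbb R^K$. In round $t$ the learner plays $a_t\in[K]$ and observes $y_t=\mu_{a_t}+\xi_t$, where the $\xi_t$ are independent $N(0,1)$ variables. A position $x\in[K-1]$ is a change point if $\mu_x\ne\mu_{x+1}$.

Let $V_{K,m}$ be the set of environments with exactly $m$ change points $x_1<\dots<x_m$. With $x_0=0$ and $x_{m+1}=K$, the *segments* are $I_j=\{x_j+1,\dots,x_{j+1}\}$ for $0\le j\le m$. We call $v$ *separated* if $x_{j+1}\ge x_j+2$ for $1\le j<m$. Separation is a standing assumption of Lazzaro & Pike-Burke (2025a), but our upper bounds do not need it.

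Let $\Delta_j=|\mu_{x_j+1}-\mu_{x_j}|$ and $h_j=\max\{1,\Delta_j^{-2}\}$. Let $s_j$ be the distance from $x_j$ to the nearest other change point, with $s_1=K$ if $m=1$. A subscript $(i)$ refers to the $i$th largest jump. Define
$$S=\sum_{i=1}^N\Delta_{(i)}^{-2},\qquad H=\sum_{i=1}^Nh_{(i)},\qquad D=\max_{j\le m}\frac{Kh_j}{s_j}.$$
Since $\sum_js_j\le2K$, we have $N\le H\le\sum_{j\le m}h_j\le2D$.

A policy chooses actions, stops at a time $\tau$, and returns $N$ distinct positions. We assume $K\ge N+2$, since otherwise only one answer is possible.

**Definition 3.1** (Lazzaro & Pike-Burke, 2025a). A policy is *Exact-$(N,\delta)$* if, in every $v\in V_{K,N}$, it stops almost surely and returns $N$ change points with probability at least $1-\delta$. It is *Any-$(N,\delta)$* if this holds in every $v\in V_{K,m}$ with $m\ge N$.

Throughout, $L=\log(1/\delta)$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\lesssim$ and $\asymp$ hide such constants.

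## 4. Warm-Up: Detecting the Change Points

A narrow bump has to be found before its edges can be located. We first determine the cost of this step, which does not grow as $\delta\to0$.

### 4.1. Lower Bound

Let $\mathcal C(\bar H,\bar D)$ be the set of separated $v\in V_{K,N}$ with $H\le\bar H$ and $D\le\bar D$. Our minimax results assume
$$N\ge2,\qquad\delta\le\tfrac18,\qquad10^3N\le\bar H,\qquad10^3\bar H\le\bar D,\qquad10^3\bar D\le K.\tag{2}$$
The third and fourth conditions strengthen $N\le H\le2D$ by constant factors. The last says that the grid is fine.

**Proposition 4.1.** *Under (2), every Exact-$(N,\delta)$ policy satisfies*
$$\sup_{v\in\mathcal C(\bar H,\bar D)}\mathbb E_v[\tau]\ge c\,\bar D\log\big(2N\log(e\bar H)\big).$$

The factor $\log N$ is the price of missing none of $N/2$ bumps. The iterated logarithm arises because a single bump can take about $\log\bar H$ shapes of equal difficulty, from tall and narrow to low and wide. The proof is in Appendix B.

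### 4.2. Multiscale Screening and Upper Bound

To match Proposition 4.1, we cannot divide the budget equally among scales or test every location at high confidence. We instead let all scales share one pass over the actions, and then resample only the most promising locations.

Fix $T=2^r$ with $r\ge2$. Map each *grid point* $u\in[T]$ to the action
$$\varphi(u)=\min\{K,\max\{1,\lceil3Ku/T\rceil-K\}\}.$$
For each *scale* $k\in\{0,\dots,r-2\}$, split $[T]$ into $M_k=2^{r-k}$ blocks of $2^k$ consecutive points.

A *window* consists of three consecutive blocks of one scale. If its first and last points are $u$ and $u'$, its *interval* is $[\varphi(u),\varphi(u')]$. An interval $[a,b]$ *covers* the positions $x$ with $a\le x<b$.

The stage-$i$ statistic of a window uses $2^i$ rewards from each grid point in its two outer blocks:
$$Z=\frac{\text{sum over the right block}-\text{sum over the left block}}{\sqrt{2^{k+i+1}}}.$$

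**Algorithm 1: Screen$(T,p_0)$**

1. Play $\varphi(u)$ once for each $u\in[T]$. Compute the stage-0 statistics of all windows from these rewards.
2. For each scale $k$ and each $i=1,2,\dots$, let $q_{k,i}=\lfloor M_k/((k+1)^24^i)\rfloor$. Retain the $q_{k,i}$ windows with the largest $|Z|$ at stage $i-1$, and compute their stage-$i$ statistics from fresh rewards. Stop when $q_{k,i}=0$.
3. Flag a window of scale $k$ if one of its statistics has $Z^2>2\log(4M_k^2/p_0)$.
4. Visit the flagged windows in order of increasing scale. Select a window if its interval has at least two actions and it shares no grid point with a selected window. Return the selected intervals.

Since $\varphi$ is nondecreasing, the returned intervals cover disjoint sets of positions. The procedure does not use $m$.

**Proposition 4.2.** *Let $p_0\le1/20$. Screen uses at most $5T$ samples. With probability at least $1-p_0$, every returned interval covers a change point, and for every $j$ with*
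$$T\ge C\,\frac{Kh_j}{s_j}\log\frac{m\log(eh_j)}{p_0},\tag{3}$$
*some returned interval covers $x_j$ and no other change point.*

The proof is in Appendix C.

## 5. Identifying Multiple Change Points

### 5.1. Lower Bounds for a Known Number of Changes

Let $z=\{z_1<\dots<z_N\}$ be a candidate answer, and put $z_0=0$ and $z_{N+1}=K$. For $j\in[N]$, let $\mathcal P_j(z)$ consist of the two pairs of sets
$$\big(\{z_{j-1}+1,\dots,z_j\},\ \{z_j+1\}\big)\qquad\text{and}\qquad\big(\{z_j\},\ \{z_j+1,\dots,z_{j+1}\}\big).$$
Each pair compares a whole candidate segment with one neighbouring action.

For $w\in[0,\infty)^K$, write $w(A)=\sum_{i\in A}w_i$ and $|w|=w([K])$. Given $g_1,\dots,g_N>0$, consider the convex program
$$\text{minimize }|w|\quad\text{subject to}\quad\frac1{w(A)}+\frac1{w(B)}\le\frac{g_j^2}2\quad\text{for all }j\in[N],\ (A,B)\in\mathcal P_j(z).\tag{4}$$
A minimizer exists by compactness. We always take one supported on the at most $2N$ actions $z_j,z_j+1$. This is possible because weight on any other action can be moved to one of these in the same candidate segment.

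For $v\in V_{K,N}$, let $c^*(v)$ be the value of (4) at $z_j=x_j$ and $g_j=\Delta_j$.

**Theorem 5.1.** *For $\delta<1/4$, every Exact-$(N,\delta)$ policy and every $v\in V_{K,N}$ satisfy*
$$\mathbb E_v[\tau]\ge c^*(v)\log\frac1{4\delta}.$$

**Theorem 5.2.** *Every $v\in V_{K,N}$ has $c^*(v)\le8S$. If $v$ is separated, then:*

1. *$c^*(v)\ge6S$;*
2. *$c^*(v)=8S$ if and only if $N\le2$;*
3. *$c^*(v)\le(6+4/N)S$ when all jumps have the same size.*

The saving over $8S$ comes from pooling. To rule out a shift of $x_j$ to the right, we compare action $x_j+1$ with the whole preceding segment. The other end of that segment is being sampled anyway to confirm $x_{j-1}$.

Every Any-$(N,\delta)$ policy needs $8S\log(1/(4\delta))$ expected samples on a separated $v\in V_{K,N}$ (Lazzaro & Pike-Burke, 2025a, Theorem 5.4). We show below that $c^*(v)$ is attainable. The worst-case asymptotic price of not knowing the number of changes is therefore exactly $4/3$ over separated environments.

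At fixed confidence, we have the following bound.

**Theorem 5.3.** *Under (2), every Exact-$(N,\delta)$ policy satisfies*
$$\sup_{v\in\mathcal C(\bar H,\bar D)}\mathbb E_v[\tau]\ge c\Big(\bar H\log\frac K\delta+\bar D\log\big(2N\log(e\bar H)\big)\Big).$$

These three theorems are proved in Appendix D.

### 5.2. Sequential Approach

Our policy, Screen-Locate-Verify (SLV), takes an accuracy parameter $\eta\in(0,1/2]$. It has one version for each objective. Set $p=\eta/20$. The Exact version uses $p_0=1/20$, and the Any version uses $p_0=p$.

**Sampling Rule.** Besides Screen, we use two standard subroutines, which are specified in Appendix E.

**Lemma 5.4.**

*(a) Estimate takes $q$ pairs of actions and a budget $T=2^r$, and assigns values $g>0$ to some of the pairs. With probability at least $1-p$ it is* accurate*, in the following sense.*

* *Every pair that receives a value has $g\le d\le(1+\eta)g$, where $d$ is its absolute difference of means.*
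* *Any $N$ pairs with differences $d_1\ge\dots\ge d_N>0$ all receive values, provided that*
$$T\ge\frac{C}{\eta^2}\log\frac{2q(r+1)}p\,\Big(\sum_{i\le N}\max\{1,d_i^{-2}\}+(q-N)\max\{1,d_N^{-2}\}\Big).$$

*(b) Bisect takes an interval and a value $g>0$, and returns a position covered by the interval. It uses at most a prescribed number $C\max\{1,g^{-2}\}\log(K/p)$ of samples. If the interval covers exactly one change point, whose jump is at least $g$, then Bisect returns it with probability at least $1-p/K$.*

**Stopping Time.** A *plan* consists of a candidate $z$, values $g_1,\dots,g_N$, and weights $w$.

* In the Exact version, $w$ solves (4), and we test the $2N$ pairs in $\bigcup_j\mathcal P_j(z)$.
* In the Any version, each $j$ contributes weight $4/g_j^2$ to each of $z_j$ and $z_j+1$, and we test the $N$ pairs $(\{z_j\},\{z_j+1\})$.

Let
$$L_r=\log\frac{2r(r+1)}\delta,\qquad\beta_r=\Big(\sqrt{L_r}+\sqrt{\log(2N/p)}\Big)^2.$$
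To run a plan in epoch $r$, draw $n_i=\lceil\beta_rw_i\rceil$ fresh rewards from each action $i$. Let $\bar y_A$ be the average of all these rewards from actions in $A$. The plan is *accepted* if every tested pair satisfies
$$\frac{|\bar y_A-\bar y_B|}{\sqrt{1/n(A)+1/n(B)}}\ge\sqrt{2L_r}.\tag{5}$$

**Proposition 5.5.** *Let $m=N$ in the Exact version, and $m\ge N$ in the Any version. Conditionally on the past, a plan containing a position that is not a change point is accepted with probability at most $\delta/(r(r+1))$. A plan in which each $z_j$ is a change point with jump at least $g_j$ is accepted with probability at least $1-p$.*

**Algorithm 2: SLV.** For $r=2,3,\dots$, set $T=2^r$ and do the following with fresh samples.

1. Run Screen$(T,p_0)$.
2. Run Estimate with budget $T$ on the endpoints of the returned intervals.
3. Run Bisect on the intervals that received values, in order of decreasing value, until the next call could take this step beyond $T$ samples.
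4. Run Estimate with budget $T$ on the pairs $(x,x+1)$, where $x$ ranges over the outputs of Bisect.
5. If at least $N$ of these pairs received values, form a plan from the $N$ with the largest values. Run the plan if $\sum_in_i\le T/\eta$. If it is accepted, stop and return $z$.

Program (4) is solved at most once per epoch.

### 5.3. Upper Bounds

For $N\le n\le m$, let
$$D_n=\max_{i\le n}\frac{Kh_{(i)}}{s_{(i)}},\qquad H_n=H+(m-n)h_{(N)}.$$
Thus $D_m=D$ and $H_m=H$. Our main result is the following.

**Theorem 5.6.** *Let $\delta\in(0,1)$ and $\eta\in(0,1/2]$.*

*(i) The Exact version of SLV is an Exact-$(N,\delta)$ policy. For every $v\in V_{K,N}$,*
$$\mathbb E_v[\tau]\le(1+C\eta)\,c^*(v)L+C\Big[D\log\big(2N\log(eH)\big)+H\log K+\frac H{\eta^2}\log\frac{N\log(eH)}\eta\Big].$$

*(ii) The Any version is an Any-$(N,\delta)$ policy. For every $v\in V_{K,m}$ and every $n$ with $N\le n\le m$,*
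$$\mathbb E_v[\tau]\le(1+C\eta)\,8SL+\frac C\eta\Big[D_n\log\frac{m\log(eh_{(n)})}\eta+H_n\log K+\frac{H_N}{\eta^2}\log\frac{m\log(eH_N)}\eta\Big].$$

The proof is in Appendix F. With $n=N$, bound (ii) does not depend on the sizes of the $m-N$ smallest jumps. In contrast, (1) diverges when one of these jumps tends to zero.

**Corollary 5.7.** *Take $\eta=\frac12\big(\log K/\log(K/\delta)\big)^{1/4}$. The Exact version satisfies*
$$\lim_{\delta\to0}\frac{\mathbb E_v[\tau]}{\log(1/\delta)}=c^*(v)\qquad\text{for every }v\in V_{K,N}.$$
*Under (2), and without knowing $\bar H$ or $\bar D$, the same policy attains the minimax rate*
$$\inf_{\text{Exact-}(N,\delta)}\ \sup_{v\in\mathcal C(\bar H,\bar D)}\mathbb E_v[\tau]\asymp\bar H\log\frac K\delta+\bar D\log\big(2N\log(e\bar H)\big).$$
*With this $\eta$, the Any version satisfies $\limsup_{\delta\to0}\mathbb E_v[\tau]/L\le8S$.*

*Proof.* For fixed $v$, we have $\eta\to0$ and $\eta^{-3}\log(1/\eta)=o(L)$. Together with Theorem 5.1, this gives both asymptotic statements. Under (2) we have $N\le H\le K$. Since $\log K=16\eta^4\log(K/\delta)$, the last term in (i) is at most
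$$C\eta^2\log(e/\eta)\,H\log(K/\delta)\lesssim H\log(K/\delta).$$
Now use $c^*(v)\le8H$ and Theorem 5.3. ∎

**Corollary 5.8.** *With $\eta=1/2$, the Any version satisfies, for all $m\ge N$ and $v\in V_{K,m}$,*
$$\mathbb E_v[\tau]\lesssim H\log\frac K\delta+D\log\big(2m\log(eh_{(m)})\big).$$

*Proof.* Take $n=m$ in (ii), and use $H_N\le\min\{2D,\ mh_{(m)}\}$. ∎

Since $m\le1+K/s_{\min}$ and $h_{(m)}\le D$, this improves the detection term of (1) by a factor of order at least $\log D$.

## 6. Discussion and Future Work

For a known number of change points, SLV has the optimal asymptotic constant in every environment. It also has the optimal worst-case order at every confidence level covered by (2).

The second statement is minimax rather than instance-wise. Closely spaced jumps of the same sign, for example, may be easier to find than $D$ suggests. We have not determined the minimax rate for coarse grids or for $m>N$. We have also not optimized the absolute constants or the dependence on $\eta$, and we make no claim about empirical performance.

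# Appendix

## A. Preliminaries

Let $T_i(\tau)$ be the number of plays of action $i$, and let $\mathrm{kl}$ be the Bernoulli relative entropy. Suppose that $\mathbb E_v[\tau]<\infty$. For any environment $v'$ with means $\mu'$, and any event $E\subseteq\{\tau<\infty\}$ determined at time $\tau$,
$$\sum_i\mathbb E_v[T_i(\tau)]\frac{(\mu_i-\mu_i')^2}2\ge\mathrm{kl}\big(\mathbb P_v(E),\mathbb P_{v'}(E)\big).\tag{6}$$
This is Lemma 1 of Kaufmann et al. (2016), applied at $\tau\wedge t$ with $t\to\infty$. In particular, the policy need not stop under $v'$. In the lower bound proofs we may assume that all relevant expected stopping times are finite.

We also use the following standard facts.

* $\mathrm{kl}(1-\delta,\delta)\ge\log(1/(4\delta))$.
* $\mathrm{kl}(x,y)\ge x\log(1/y)-\mathrm{ent}(x)$, where $\mathrm{ent}(x)\le\log2$ is the binary entropy.
* $\mathbb P(\xi\ge x)\le e^{-x^2/2}$ for $\xi\sim N(0,1)$ and $x\ge0$.
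* Ville's inequality: a nonnegative martingale started at $a$ ever reaches $b$ with probability at most $a/b$.

**Lemma A.1.** *Let $A\ge1$ and $B\ge2$. If $2^r\ge8A\log(B\log(eA))$, then $2^r\ge A\log(B(r+1))$.*

*Proof.* Put $x=2^r/A$, so that $x>5$. Then $r+1=1+\log_2A+\log_2x\le2x\log(eA)$. Hence $\log(B(r+1))\le x/8+\log(2x)\le x$. ∎

## B. Proof of Proposition 4.1

Let $\omega=\lceil K/\bar D\rceil\le2K/\bar D$. A *bump* of height $\varepsilon$ on an interval adds $\varepsilon$ to the means in that interval. All bumps below lie in $(K/8,K/2]$.

We add the bumps to a fixed background. It is zero up to $3K/4$, and then has as many unit jumps as are needed to reach $N$ change points. These jumps are at least $K/(8N)$ apart, so each has $Kh_j/s_j\le8N\le\bar D$.

It suffices to prove the two bounds $c\bar D\log N$ and $c\bar D\log\log(e\bar H)$.

### B.1. The factor $\log N$

Take $M=\lfloor K/(8\omega)\rfloor\ge\bar D/20$ intervals of width $\omega$, called slots, with gaps of width $\omega$ between them. Let $B=\lfloor N/2\rfloor\le M/2$.

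For a set $U$ of slots, let $v_U$ have a unit bump on each slot in $U$. If $|U|=B$, then $v_U\in\mathcal C(\bar H,\bar D)$. Let $E_U$ be the event that the policy stops and returns the change set of $v_U$.

Choose $(U,i)$ uniformly subject to $|U|=B$ and $i\notin U$. For a fixed set $U'$ of size $B+1$, the events $E_{U'\setminus\{i\}}$ with $i\in U'$ are disjoint. The average of $\mathbb P_{v_{U\cup\{i\}}}(E_U)$ is therefore at most $1/(B+1)$.

By (6),
$$\tfrac12\mathbb E_{v_U}[\text{plays in slot }i]\ge\mathrm{kl}\big(\mathbb P_{v_U}(E_U),\mathbb P_{v_{U\cup\{i\}}}(E_U)\big).$$
Averaging and using the joint convexity of $\mathrm{kl}$ gives
$$\frac{\max_{|U|=B}\mathbb E_{v_U}[\tau]}{2(M-B)}\ge\mathrm{kl}\Big(\frac78,\frac1{B+1}\Big)\ge\frac78\log(B+1)-0.38\ge0.3\log(B+1).$$
Since $B+1\ge\sqrt N$, the first bound follows.

### B.2. The iterated logarithm

**The family.** Let $\ell=\lfloor\log_4\bar H\rfloor\ge5$. Then $4^{\ell-1}\omega\le K/2000$. Choose an interval $R\subset(K/8,K/2]$ whose length is the largest multiple of $4^{\ell-1}\omega$ not exceeding $K/4$. Put $M=|R|/\omega\ge\bar D/16$.

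For $k=0,\dots,\ell-1$, partition $R$ into $4^{-k}M\ge500$ slots of width $4^k\omega$. These partitions are nested. For a slot $\theta$ at level $k$, let $v_\theta$ have one bump of height $\varepsilon_\theta=2^{-k}$ on $\theta$.

Its two edges have $h_j=4^k\le\bar H/4$ and $Kh_j/s_j=K/\omega\le\bar D$. Hence $v_\theta\in\mathcal C(\bar H,\bar D)$. Give $\theta$ the prior weight $\nu(\theta)=4^k/(\ell M)$. Then
$$\nu(\theta)\varepsilon_\theta^2=\frac1{\ell M},\qquad\nu(\theta)\le\frac1{500\ell}.\tag{7}$$

Let the policy play action 1 forever after stopping. Write $\mathbb P_\theta$ for its law under $v_\theta$, and $\mathbb P_0$ for its law under the background. Let $n_\theta(t)$ count the plays in $\theta$ up to time $t$. Define
$$\Lambda_\theta(t)=\exp\sum_{s\le t:\ a_s\in\theta}\big(\varepsilon_\theta y_s-\varepsilon_\theta^2/2\big),\qquad Q_\theta(t)=\sum_{\theta'\supseteq\theta}\Lambda_{\theta'}(t).$$
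Thus $\Lambda_\theta(t)$ is the likelihood ratio of $\mathbb P_\theta$ to $\mathbb P_0$ at time $t$.

**Step 1: $Q_\theta$ stays small until $\theta$ has been sampled heavily.** Let $\theta'\supseteq\theta$ lie $i$ levels above $\theta$. Under $\mathbb P_\theta$,
$$\Lambda_{\theta'}(t)=\exp\big(2^{-i}\varepsilon_\theta^2n_\theta(t)\big)X_i(t),\qquad X_i(t)=\exp\sum_{s\le t:\ a_s\in\theta'}\big(\varepsilon_{\theta'}\xi_s-\varepsilon_{\theta'}^2/2\big).$$
Each $X_i$ is a nonnegative martingale started at one.

As long as $\varepsilon_\theta^2n_\theta(t)\le\log\ell$, we have $Q_\theta(t)\le\sum_i\ell^{2^{-i}}X_i(t)$. The right side is a martingale started at no more than $3\ell$, because $\ell^{2^{-i}}\le1+2^{-i}\ell$. By Ville's inequality, the event
$$F_\theta=\{Q_\theta(t)\le24\ell\text{ for all }t\text{ with }\varepsilon_\theta^2n_\theta(t)\le\log\ell\}$$
has $\mathbb P_\theta(F_\theta)\ge7/8$.

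**Step 2: the true slot is rarely sampled heavily.** Let $t_0=\lfloor M\log\ell/192\rfloor$ and
$$Y_\theta=\sum_{t\le t_0}\mathbf 1\{a_t\in\theta,\ Q_\theta(t-1)\le24\ell\}.$$
Changing measure and using (7),
$$\sum_\theta\nu(\theta)\varepsilon_\theta^2\,\mathbb E_\theta[Y_\theta]=\frac1{\ell M}\sum_{t\le t_0}\mathbb E_0\Big[\sum_{\theta\ni a_t}\Lambda_\theta(t-1)\mathbf 1\{Q_\theta(t-1)\le24\ell\}\Big].$$
The slots containing $a_t$ form a chain. If the inner sum is nonzero, it is at most $Q_\theta(t-1)\le24\ell$, where $\theta$ is the smallest slot that contributes. So the display is at most $24t_0/M\le(\log\ell)/8$.

Let $G_\theta=\{\varepsilon_\theta^2n_\theta(t_0)>\log\ell\}$. On $F_\theta$, every play in $\theta$ at a time $t\le t_0$ with $\varepsilon_\theta^2n_\theta(t-1)\le\log\ell$ is counted in $Y_\theta$. Hence $\varepsilon_\theta^2Y_\theta>\log\ell$ on $F_\theta\cap G_\theta$. Markov's inequality gives
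$$\sum_\theta\nu(\theta)\mathbb P_\theta(F_\theta\cap G_\theta)\le1/8.$$

**Step 3: a lightly sampled slot is rarely returned.** Let $E_\theta$ be the event that the policy stops by time $t_0$ and returns the change set of $v_\theta$. These events are disjoint. On $F_\theta\setminus G_\theta$ we have $\Lambda_\theta(t_0)\le24\ell$, and by (7),
$$\sum_\theta\nu(\theta)\mathbb P_\theta\big(E_\theta,\ \Lambda_\theta(t_0)\le24\ell\big)\le\frac{24}{500}\sum_\theta\mathbb P_0(E_\theta)\le\frac18.$$

The three steps give $\sum_\theta\nu(\theta)\mathbb P_\theta(E_\theta)\le3/8$. The policy is correct with probability at least $7/8$, so $\sum_\theta\nu(\theta)\mathbb P_\theta(\tau>t_0)\ge1/2$. Some $\theta$ therefore has
$$\mathbb E_\theta[\tau]\ge\frac{t_0+1}2\ge\frac{M\log\ell}{384}\ge c\bar D\log\log(e\bar H).\qquad∎$$

## C. Proof of Proposition 4.2

**Budget.** The number of samples is
$$T+\sum_k\sum_{i\ge1}q_{k,i}2^{k+i+1}\le T+2T\sum_{k\ge0}(k+1)^{-2}\le5T.$$

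**False flags.** Call a window *null* if its interval covers no change point. Each statistic of a null window is $N(0,1)$, conditionally on the earlier stages. At most $2M_k$ statistics are computed at scale $k$. Hence some null window is flagged with probability at most
$$\sum_k2M_k\cdot\frac{2p_0}{4M_k^2}\le\frac{p_0}2.$$

**A window for $x_j$.** Fix $j$ satisfying (3). Let $k\ge0$ be the least integer with
$$2^k\ge256h_j\lambda,\qquad\text{where }\lambda=\log\frac{m(k+1)}{p_0}\ge\log20.$$
Lemma A.1 gives $2^k\le Ch_j\log(m\log(eh_j)/p_0)$.

Each segment adjacent to $x_j$ receives at least $\lfloor s_jT/(3K)\rfloor$ grid points. This includes the first and last segments, by the clipping in $\varphi$. If the constant in (3) is large enough, this number is at least $6\cdot2^k$. In particular, $k\le r-2$.

Let $u^*$ be the last grid point with $\varphi(u^*)\le x_j$. Let $W$ be the window of scale $k$ whose middle block contains $u^*$. Its outer blocks map into $I_{j-1}$ and $I_j$. Its stage-$i$ statistic therefore has unit variance and mean $\pm\zeta_i$, where
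$$\zeta_i^2/8=2^{k+i-4}\Delta_j^2\ge16\cdot2^i\lambda.$$

**The window is retained.** Let $i^*\ge0$ be least with $q_{k,i^*+1}<6m$, and let $i<i^*$. At most $3m$ windows of scale $k$ are not null. So $W$ passes from stage $i$ to stage $i+1$ if both of the following hold:

* its own statistic has $|Z|>\zeta_i/2$;
* fewer than $q_{k,i+1}/2$ null windows have $|Z|>\zeta_i/2$.

By the Gaussian tail bound and Markov's inequality, the probability that $W$ reaches stage $i$ and is then dropped is at most
$$\Big(1+\frac{4M_k}{q_{k,i+1}}\Big)e^{-\zeta_i^2/8}\le33(k+1)^24^ie^{-16\cdot2^i\lambda}.$$

**The window is flagged.** The definition of $i^*$ gives $M_k<24m(k+1)^24^{i^*}$. Therefore
$$\log(4M_k^2/p_0)\le8+4\lambda+3i^*\le8\cdot2^{i^*}\lambda\le\zeta_{i^*}^2/8.$$
At stage $i^*$, the event $|Z|>\zeta_{i^*}/2$ thus flags $W$. It fails with probability at most $e^{-\zeta_{i^*}^2/8}$. In total, $W$ is left unflagged with probability at most
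$$\sum_{i\ge0}33(k+1)^24^ie^{-16\cdot2^i\lambda}\le66e^{-14\lambda}\le\frac{p_0}{2m}.$$

**Selection.** By a union bound, with probability at least $1-p_0$ no null window is flagged, and $W$ is flagged for every $j$ satisfying (3). For each such $j$, either $W$ is selected or it meets a selected window of scale at most $k$.

In both cases, some selected window lies entirely within distance $5\cdot2^k$ of $u^*$, so it maps into $I_{j-1}\cup I_j$. It is not null, so its interval covers $x_j$ and no other change point. ∎

## D. Proofs for Section 5.1

### D.1. Proof of Theorem 5.1

Put $w_i=\mathbb E_v[T_i(\tau)]/\log(1/(4\delta))$. It suffices to show that $w$ is feasible in (4).

Let $x$ be the change set of $v$. Fix $(A,B)\in\mathcal P_j(x)$ and $\alpha\in\mathbb R$. Let $\mu'$ equal $\alpha$ on $A\cup B$ and $\mu$ elsewhere. This removes the change point $x_j$ and creates at most one new change point.

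Since $K\ge N+2$, there is a set $Y\subseteq[K-1]\setminus\{x_j\}$ of size $N$ that contains all change points of $\mu'$. For small $\varepsilon>0$, the means $\mu_i'+\varepsilon|\{y\in Y:y<i\}|$ have change set exactly $Y$.

Apply (6) to this alternative and the event that the policy returns $x$. Letting $\varepsilon\to0$ gives
$$\tfrac12w(A)(\mu_{x_j}-\alpha)^2+\tfrac12w(B)(\mu_{x_j+1}-\alpha)^2\ge1.$$
The minimum of the left side over $\alpha$ is $\frac12\Delta_j^2\big/\big(1/w(A)+1/w(B)\big)$. This is the required constraint. ∎

If every segment of $v$ has at least three actions, we can obtain $Y$ by moving $x_j$ one step, and the alternative is separated. For such $v$, the bound also holds for policies that are only correct on separated environments.

### D.2. Proof of Theorem 5.2

Let $w^\circ$ be obtained by adding $4/\Delta_j^2$ to the weights of $x_j$ and $x_j+1$, for every $j$. It is feasible, so $c^*(v)\le8S$. From now on $v$ is separated, so the $2N$ actions $x_j,x_j+1$ are distinct.

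**Part 1.** Let $w$ be feasible. Adding its two constraints for $j$ gives
$$\frac1{w(I_{j-1})}+\frac1{w(I_j)}+\frac1{w_{x_j}}+\frac1{w_{x_j+1}}\le\Delta_j^2.$$
By the Cauchy–Schwarz inequality,
$$36=(1+1+2+2)^2\le\Delta_j^2\big(w(I_{j-1})+w(I_j)+4w_{x_j}+4w_{x_j+1}\big).$$
Dividing by $\Delta_j^2$ and summing over $j$ yields $36S\le2|w|+4|w|$.

**Part 2.** Each constraint for $j$ implies $w(A\cup B)\ge8/\Delta_j^2$. This settles $N=1$. It also settles $N=2$, because $I_0\cup\{x_1+1\}$ and $\{x_2\}\cup I_2$ are disjoint.

Now let $N\ge3$. Only three constraints involve the weight of $x_2$: the two for $j=2$, and the one for $(\{x_1\},I_1)$. All three are strict at $w^\circ$, because
$$w^\circ(I_1)=4\Delta_1^{-2}+4\Delta_2^{-2},\qquad w^\circ(I_2)=4\Delta_2^{-2}+4\Delta_3^{-2}.$$
So the weight of $x_2$ can be decreased.

**Part 3.** Let all jumps equal $\Delta$. We may assume $N\ge2$. Put weight $4/\Delta^2$ on the four actions adjacent to $x_1$ and $x_N$. Put weight $3/\Delta^2$ on the actions adjacent to the other change points. This is feasible because $\frac14+\frac14=\frac16+\frac13=\frac12$. Its total is $(6N+4)/\Delta^2$. ∎

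### D.3. Proof of Theorem 5.3

Let $\Delta^2=N/\bar H$ and $M=\lfloor K/(3N)\rfloor$. Consider the $M^N$ environments whose levels alternate between $0$ and $\Delta$, with $x_j\in((3j-2)M,(3j-1)M]$. They have $S=H=\bar H$ and $D\le3\bar H$, so they belong to $\mathcal C(\bar H,\bar D)$.

By Theorems 5.1 and 5.2, each of them has
$$\mathbb E_v[\tau]\ge6\bar H\log\frac1{4\delta}\ge2\bar HL.$$

Next, let $v'$ have constant mean $\Delta/2$. One of the $M^N$ change sets is returned under $v'$ with probability at most $M^{-N}$. For the corresponding $v$, (6) gives
$$\frac{\Delta^2}8\mathbb E_v[\tau]\ge\frac78N\log M-\log2\ge\frac N2\log M.$$
Hence $\mathbb E_v[\tau]\ge4\bar H\log(K/(6N))$.

Combine these two bounds with Proposition 4.1, noting that $\bar H\log(6N)\lesssim\bar D\log(2N)$. ∎

## E. Proofs for Section 5.2

### E.1. Proof of Lemma 5.4

**(a) Estimate.** Let $\lambda=\log(2q(r+1)/p)$ and $\rho_t=\sqrt{8\lambda/t}$. Cycle through the pairs that have no value yet, playing both actions of each pair once, for as long as the budget permits.

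Let $\hat d_t$ be the average difference of a pair after $t$ cycles. Assign it the value $g=|\hat d_t|-\rho_t$ as soon as this is at least $2\rho_t/\eta$.

Each observed difference has variance two. By the Gaussian maximal inequality, the centred partial sums up to time $2^k$ exceed $\sqrt{4\cdot2^k\lambda}$ in absolute value with probability at most $2e^{-\lambda}$. Take a union bound over the pairs and over $k=0,\dots,r$. With probability at least $1-p$,
$$\big||\hat d_t|-d\big|\le\rho_t\qquad\text{for all pairs and all }t\le T.$$

On this event, every assigned value satisfies $g\le d\le g+2\rho_t\le(1+\eta)g$. Moreover, a pair receives a value once $\rho_t\le\eta d/4$, which takes at most $\lceil128\lambda/(\eta d)^2\rceil$ cycles. Until the $N$ specified pairs all have values, each other pair takes part in at most $\lceil128\lambda/(\eta d_N)^2\rceil$ cycles. Summing gives the stated budget.

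**(b) Bisect.** Suppose that $[a,b]$ covers only the change point $x$, with jump at least $g$. To ask whether $x\ge i$, play each of $a,i,b$ exactly $\lceil140/g^2\rceil$ times. Answer yes if the average at $i$ is closer to the average at $a$ than to the average at $b$.

The answer is correct if all three averages are less than $g/4$ from their means. So it is wrong with probability at most $6e^{-140/32}\le1/12$.

We now use the walk of Feige et al. (1994). Build a balanced binary tree with leaves $a,\dots,b-1$, and attach an infinite path below each leaf. Each node represents a range of positions, and a path node represents its leaf. Start at the root and make $t=\lceil32\log(K/p)\rceil$ steps as follows.

* Ask two questions to check whether $x$ is in the current range.
* If the answers say that it is not, move to the parent, or stay if at the root.
* Otherwise move to a child, using a third question when there are two children.

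Return the smallest position in the final range.

Given the past, all answers in a step are correct with probability at least $3/4$. Such a step reduces by one the distance to a fixed, sufficiently deep node below $x$. Any other step increases that distance by at most one.

By the Azuma–Hoeffding inequality, at least $5t/8$ steps are correct, except with probability $e^{-t/32}\le p/K$. The net progress is then at least $t/4\ge\lceil\log_2K\rceil$, so the walk ends at or below the leaf $x$. The cost is at most $27t\lceil140/g^2\rceil$. ∎

### E.2. Proof of Proposition 5.5

**Wrong candidates.** We claim that $\mu$ is constant on $A\cup B$ for some tested pair. In the Any version this is immediate. In the Exact version, $z$ and the true change set both have size $N$, and there are two cases.

* Suppose that $x_j>z_j$ for some $j$, and take the least such $j$. Then $x_{j-1}\le z_{j-1}$, so $\{z_{j-1}+1,\dots,z_j+1\}\subseteq I_{j-1}$.
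* Otherwise, take the largest $j$ with $x_j<z_j$. Then $x_{j+1}=z_{j+1}$, so $\{z_j,\dots,z_{j+1}\}\subseteq I_j$.

For this pair, the statistic in (5) is the absolute value of a standard normal variable. It reaches the threshold with probability at most $2e^{-L_r}=\delta/(r(r+1))$.

**Correct candidates.** For each tested pair belonging to $j$, the mean is constant on $A$ and on $B$, and the two values differ by at least $g_j$. Also,
$$1/n(A)+1/n(B)\le g_j^2/(2\beta_r).$$
The signed statistic therefore has unit variance and a mean of absolute value at least
$$\sqrt{2\beta_r}=\sqrt{2L_r}+\sqrt{2\log(2N/p)}.$$
Each of the at most $2N$ tests fails with probability at most $p/(2N)$. ∎

## F. Proof of Theorem 5.6

By Proposition 5.5, the probability of a wrong answer is at most $\sum_{r\ge2}\delta/(r(r+1))=\delta/2$. Almost sure stopping will follow from the bound on $\mathbb E_v[\tau]$.

We treat both versions together. In the Exact version, set $n=m=N$ and $\gamma=c^*(v)$. In the Any version, set $\gamma=8S$. In both cases $\gamma\le8H$.

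Let $R$ be the expression in square brackets in the relevant part of the theorem. By Lemma A.1, there is $r_0\ge2$ with $2^{r_0}\lesssim R$ such that every $r\ge r_0$ satisfies
$$2^r\ge C\max\Big\{D_n\log\frac{m\log(eh_{(n)})}{p_0},\ \ H_n\log\frac Kp,\ \ \frac{H_N}{\eta^2}\log\frac{2m(r+1)}p\Big\},\tag{8}$$
where $C$ is large enough for the steps below.

Call a plan *regular* if each $z_j$ is a change point with jump at least $g_j$, and $|w|\le(1+\eta)^4\gamma$. All probabilities concerning an epoch are conditional on that epoch being reached.

**Step 1: in any epoch, the Exact version forms an irregular plan with probability at most $p$.**

Suppose that the second call to Estimate is accurate and a plan is formed. Its $N$ positions are distinct change points, so they form the whole change set. Moreover, $g_j\le\Delta_j\le(1+\eta)g_j$. Multiplying an optimal solution for $c^*(v)$ by $(1+\eta)^2$ gives a feasible point of (4) for these values. Hence the plan is regular.

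**Step 2: for $r\ge r_0$, both versions form a regular plan with probability at least $1-p_0-3p$.**

With at least this probability, all of the following hold:

* the conclusion of Proposition 4.2;
* both calls to Estimate are accurate;
* every call to Bisect that meets the hypothesis of Lemma 5.4(b) succeeds (there are fewer than $K$ calls).

On this event, Screen returns at most $m$ intervals. By (8), $n$ of them isolate the $n$ largest change points. Call these intervals *good*.

By (8) and Lemma 5.4(a), the intervals of the $N$ largest change points receive values. Let $J_1,\dots,J_N$ be the first $N$ good intervals in the order used in line 3 of Algorithm 2. At least $i$ good intervals have value at least $\Delta_{(i)}/(1+\eta)$. So the value of $J_i$, and hence its jump, is at least $\Delta_{(i)}/(1+\eta)$.

At most $m-n$ intervals that are not good precede $J_N$, and each has value at least that of $J_N$. The calls to Bisect up to and including $J_N$ therefore cost at most $CH_n\log(K/p)$. By (8), all of them are made, and the change points in $J_1,\dots,J_N$ are found.

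Applying Lemma 5.4(a) again, the change point in $J_i$ receives a value of at least $\Delta_{(i)}/(1+\eta)^2$ in line 4. So a plan is formed, and its $i$th largest value is at least this large. By accuracy, all its positions are change points with jumps at least their values.

In the Any version, $|w|=8\sum_jg_j^{-2}\le(1+\eta)^4\gamma$, so the plan is regular. In the Exact version it is regular by the argument of Step 1.

**Step 3: the number of epochs.**

Let $V=(1+\eta)^5\gamma L$. We have $\beta_r\le(1+\eta)L_r+(1+1/\eta)\log(2N/p)$. A regular plan in epoch $r$ therefore needs at most
$$\beta_r|w|+2N\le V+\frac{CH}\eta\log\frac{2m(r+1)}p\le V+\max\{2^r,2^{r_0}\}\tag{9}$$
samples. The last inequality uses (8) at $\max\{r,r_0\}$.

Let $r_1$ be the least $r\ge r_0$ with $2^r\ge2\eta V$. For $r\ge r_1$, the right side of (9) is at most $2^r/\eta$, so every regular plan is run. By Step 2 and Proposition 5.5, each such epoch is the last with probability at least $1-p_0-4p\ge3/4$. Consequently,
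$$\Sigma:=\sum_r2^r\,\mathbb P_v(\text{epoch }r\text{ is reached})\le3\cdot2^{r_1}\le3\cdot2^{r_0}+12\eta V.$$

**Step 4: summing the costs.** There are three contributions to $\mathbb E_v[\tau]$.

* *Lines 1–4.* They use at most $8\cdot2^r$ samples in epoch $r$, and contribute at most $8\Sigma$.
* *Regular plans.* Each one that is run stops the policy with conditional probability at least $1-p$. The expected number run is thus at most $1/(1-p)$. By (9), they contribute at most $(V+2^{r_0})/(1-p)+\Sigma$.
* *Irregular plans.* Each costs at most $2^r/\eta$. In the Exact version, Step 1 bounds their contribution by $p\Sigma/\eta\le\Sigma$. In the Any version, epochs before $r_0$ contribute at most $2^{r_0}/\eta$, and Step 2 bounds the rest by $4p\Sigma/\eta\le\Sigma$.

Adding these gives
$$\mathbb E_v[\tau]\le(1+C\eta)\gamma L+\begin{cases}C\,2^{r_0}&\text{in the Exact version,}\\ C\,2^{r_0}/\eta&\text{in the Any version.}\end{cases}$$
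Since $2^{r_0}\lesssim R$, the theorem follows. ∎
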